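# Adaptive Estimation of Reduced-rank Envelope Vector Autoregressions under Sign-symmetric Volatility of Unknown Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theory of the reduced-rank envelope vector autoregression (REVAR) assumes independent Gaussian errors with constant variance. We derive the efficiency bound under volatility of unknown form and construct an estimator that attains it. The errors are a stationary ergodic process multiplied by a deterministic scale that may drift and jump. Their law must be unchanged when the sign of the material or the immaterial part is reversed at any date, and the errors and their scores must have bounded fourth moments. These conditions allow latent stochastic volatility with a common reducing subspace, and they exclude leverage and skewness. No parametric, Markov or mixing assumption is made. For a stable, identified model of fixed and known dimensions, we prove local asymptotic normality when the error law is known. We then show that a one-step estimator, built from one kernel ridge fit to the residuals, is equally efficient without knowing that law. The ordinary and reduced-rank VAR models are special cases. In an explicit example the envelope gives an arbitrarily large gain where the constant-variance theory predicts none.

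## 1 Introduction

Consider the $q$-dimensional vector autoregression
$$
y_t=\alpha+\beta x_t+\varepsilon_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad t=1,\dots,T. \tag{1}
$$
The reduced-rank model (RRVAR) of Velu et al. (1986) restricts the rank of $\beta$. The envelope model (EVAR) of Wang and Ding (2018), following Cook et al. (2010), places the columns of $\beta$ in a subspace that reduces the error covariance matrix. Samadi and Herath (2023), following Cook et al. (2015), impose both restrictions. They show that the resulting REVAR estimator is the most efficient of the four under i.i.d. Gaussian errors. They also obtain its limit law for other i.i.d. errors, and examine stochastic volatility by simulation.

Stochastic volatility is a standard part of empirical VAR models, and the choice of its specification matters (Primiceri, 2005; Chan, 2023). It is natural to let one subspace reduce the covariance matrix at every date. This idea appears in an unprinted remark in the arXiv source of Samadi and Herath (2023), and, for independent groups, in Su and Cook (2013). Two questions follow. How precisely can $\beta$ be estimated when the volatility is never observed? How much is lost by not knowing its law?

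Earlier work gives partial answers.

* **Independent innovations.** Adaptation to an unknown density is classical (Stone, 1975; Bickel, 1982; Kreiss, 1987). Drost et al. (1997) allow a parametric conditional variance.
* **Slowly changing volatility.** When volatility can be estimated consistently, the efficiency of generalized least squares is attainable without symmetry (Hansen, 1995; Xu and Phillips, 2008; Patilea and Raïssi, 2012).
* **Parametric latent volatility.** Likelihood theory for hidden states relies on Markov structure and mixing (Bickel and Ritov, 1996; Douc et al., 2004).
* **Stationary heteroskedasticity of unknown form.** Kuersteiner (2002) finds the best estimator in a class of linear instrumental variable estimators. The closest work is by Hodgson. Hodgson (2000) adapts to the marginal density of symmetric dependent errors. Hodgson (2004) treats efficient estimation of the mean of a scalar series under conditional symmetry, which is weaker than the symmetry used here.

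We answer both questions under the symmetry, ergodicity, moment and identification conditions of Section 2. The bound is determined by the score of the whole error process, which uses both the past and the future of each error (Theorem 1). A single estimator attains it for every error law in the class (Theorem 2). Thus, to first order, no regular estimator based on a correctly specified volatility model can do better. We know of no earlier result of this generality even for a scalar AR(1) model.

The main difficulty is that ergodic averages have no rate of convergence, while the score depends on infinitely many errors. Sign symmetry makes estimating functions that use future errors into martingales. Integration by parts then gives both the consistency of the fitted score and the convergence of its derivative, with no need for a rate.

We use $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and $\succeq$ for the positive semidefinite order. The Moore–Penrose inverse is marked by $\dagger$. The map $\Pi_d$ gives a best approximation of rank at most $d$. Constants $C$ do not depend on $t$ or $T$.

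Section 2 describes the model and Section 3 the estimator. Section 4 states the asymptotic results, Section 5 works out an example, and Section 6 discusses limitations. The Supplement contains the proofs.

## 2 The REVAR Model with Volatility of Unknown Form

### 2.1 Model and Assumptions

Let $U=(\Phi,\Phi_0)$ be orthogonal, with $\Phi\in\mathbb R^{q\times u}$. In (1), let
$$
\beta=\Phi\xi,\qquad \operatorname{rank}(\xi)=d,\qquad U'\varepsilon_t=e_t=(a_t',b_t')',
$$
where $1\le d\le u\le q$. We call $a_t\in\mathbb R^u$ the material error and $b_t$ the immaterial error.

Taking $u=q$ gives the RRVAR model, and all immaterial blocks are then absent. The rank restriction may also be omitted, in which case $\xi$ is unrestricted and $\Pi_d$ is the identity. This gives the EVAR model and, for $u=q$, the ordinary VAR model.

Let $\mathcal S=\{\operatorname{diag}(\pm I_u,\pm I_{q-u})\}$, with the two signs chosen separately. For a sequence $s=(s_t)$ in $\mathcal S$, write $s\cdot z=(s_tz_t)$.

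**A1.** The dimensions $p,q,d,u$ are fixed and known, $x_1$ is nonrandom, and the autoregression is stable.

**A2.** We have $e_t=D(t/T)z_t$. The process $(z_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $Ez_tz_t'=I_q$ and $E\|z_t\|^4<\infty$. The matrix $D(r)=\operatorname{diag}\{D_a(r),D_b(r)\}$ is nonrandom, symmetric and positive definite. It is continuous at almost every $r\in[0,1]$, and $D$ and $D^{-1}$ are bounded.

**A3.** For every sequence $s$ in $\mathcal S$, the processes $s\cdot z$ and $z$ have the same law.

**A4.** For each finite interval $J\subset\mathbb Z$, the vector $z_J=(z_t)_{t\in J}$ has a density $p_J$ with weak derivatives $\nabla_{z_t}p_J=-\psi_{t,J}\,p_J$. Moreover, $\sup_{J,\,t\in J}E\|\psi_{t,J}\|^4<\infty$.

**A5.** If $u<q$, then $(\xi,\Omega\xi,\dots,\Omega^{u-1}\xi)$ has rank $u$, where $\Omega=\int_0^1D_a(r)^2dr$.

We also write $\Omega_0=\int_0^1D_b(r)^2dr$. Condition A5 says that $\operatorname{span}(\Phi)$ is the envelope of $\beta$ with respect to the time-averaged error covariance. It holds automatically when $d=u$.

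### 2.2 Examples

In the examples, $z_t$ is rescaled to have unit variance.

*Stochastic volatility.* Let $z_t=G_tn_t$, with $n_t$ i.i.d. $N(0,I_q)$. Let $(G_t)$ be any stationary ergodic sequence of block diagonal matrices, independent of $(n_t)$, such that $E\|G_t\|^4+E\|G_t^{-1}\|^4<\infty$. Block diagonality makes $\operatorname{span}(\Phi)$ a common reducing subspace, and it is no restriction when $u=q$. Conditions A2 and A3 hold. So does A4, because
$$
\psi_{t,J}=E\{(G_t')^{-1}n_t\mid z_J\}.
$$
This covers regime switching, long-memory lognormal volatility, and Student errors with more than four degrees of freedom.

*GARCH.* Let the coordinates of $z_t$ be independent stationary Gaussian GARCH(1,1) processes with finite fourth moments. For one coordinate, write $z_t=\sigma_tn_t$ and $\sigma_t^2=c_0+c_1z_{t-1}^2+c_2\sigma_{t-1}^2$, with $c_0>0$. Given the first variance in $J$, the score is
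$$
\frac{n_t}{\sigma_t}+\sum_{j\ge1,\ t+j\in J}(1-n_{t+j}^2)\frac{c_1c_2^{j-1}z_t}{\sigma_{t+j}^2}.
$$
Since $\sigma_{t+j}^2\ge c_0+c_1c_2^{j-1}z_t^2$, the last fraction is at most $(c_1c_2^{j-1}/c_0)^{1/2}$ in absolute value. Minkowski's and Jensen's inequalities give A4.

Either process may be combined with trends and breaks through $D$. If $D$ is random and independent of $z$, the results apply conditionally on each path that satisfies A2 and A5.

### 2.3 The Two-sided Score

Integrating out coordinates gives $\psi_{t,J}=E(\psi_{t,J_1}\mid z_J)$ for $t\in J\subset J_1$. Hence $\psi_{t,[t-m,t+m]}$ is a martingale in $m$ that is bounded in $L^4$. It converges in $L^4$ to a stationary sequence $\psi_t^\circ$, and $\psi_{t,J}=E(\psi_t^\circ\mid z_J)$.

For each $r$, put $e_t^r=D(r)z_t$ and $\psi_t^r=D(r)^{-1}\psi_t^\circ$. Let $x_t^r$ be the stationary regressor of (1) with errors $Ue_t^r$. Its mean $\mu$ does not depend on $r$. We write
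$$
\bar E f(e,x,\psi)=\int_0^1Ef(e_0^r,x_0^r,\psi_0^r)\,dr,
$$
and partition $e=(a',b')'$ and $\psi=(\psi_a',\psi_b')'$.

## 3 Estimation

### 3.1 Parameterization

Let $\mathcal A$ be the space of triples $H=(\eta,Z,W)$ with $\eta\in\mathbb R^q$, $Z\in\mathbb R^{q\times qp}$ and $W\in\mathbb R^{(q-u)\times u}$. Define
$$
K(W)=\begin{pmatrix}0&-W'\\ W&0\end{pmatrix},\qquad v_t(H)=\eta+Zx_t+K(W)e_t .
$$
The *information form* is the symmetric bilinear form on $\mathcal A$ determined by
$$
\mathcal I(H,H)=\bar E\big[\psi'\{\eta+Zx+K(W)e\}\big]^2 . \tag{2}
$$

Let $\mathcal T(\xi)\subset\mathcal A$ consist of the triples in which $Z$ has upper block $\zeta$ and lower block $W\xi$. Here $\zeta$ is tangent at $\xi$ to the matrices of rank $d$, or is arbitrary if there is no rank restriction. For $\theta=(\alpha,U,\xi)$ and $h\in\mathcal T(\xi)$, put
$$
\theta_h=\big(\alpha+U\eta,\ U\exp K(W),\ \Pi_d(\xi+\zeta)\big). \tag{3}
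$$
The corresponding coefficient is $\beta_h=\beta+UZ+O(\|h\|^2)$.

The map $W\mapsto U\exp K(W)$ induces a local chart for $\operatorname{span}(\Phi)$, and $\zeta\mapsto\Pi_d(\xi+\zeta)$ is a local chart for $\xi$. Thus (3) represents every nearby value of $(\alpha,\operatorname{span}(\Phi),\beta)$ in the model.

### 3.2 The Adaptive Estimator

**Step 1: starting value.** Let $\hat\alpha_{LS}$, $\hat\beta_{LS}$ and $\hat\Sigma$ be the least squares estimates and the residual covariance. Let $\tilde\Phi$ contain the first $u$ left singular vectors of
$$
(\hat\beta_{LS},\hat\Sigma\hat\beta_{LS},\dots,\hat\Sigma^{u-1}\hat\beta_{LS}).
$$
This is the Krylov representation of an envelope (Cook et al., 2013). Complete $\tilde\Phi$ to an orthogonal matrix $\tilde U$, and set
$$
\tilde\xi=\Pi_d(\tilde\Phi'\hat\beta_{LS}),\qquad \tilde\theta=(\hat\alpha_{LS},\tilde U,\tilde\xi),\qquad
\tilde e_t=\tilde U'(y_t-\hat\alpha_{LS}-\tilde\Phi\tilde\xi x_t).
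$$

**Step 2: fitted score.** Let $\mathbb W$ be the Hilbert space of sequences $w=(w_j)_{j\in\mathbb Z}$ in $\mathbb R^q$, with $|w|^2=\sum_j4^{-|j|}\|w_j\|^2$. Let $\mathcal H$ consist of the maps $g:\mathbb W\to\mathbb R^q$ whose coordinates lie in the reproducing kernel Hilbert space of $\exp(-|w-w^*|^2/2)$, and which satisfy
$$
g(s\cdot w)=s_0\,g(w)\qquad\text{for every sequence }s\text{ in }\mathcal S. \tag{4}
$$
The squared norm $\|g\|^2$ is the sum of the squared norms of the coordinates. Let $\partial_jg$ be the Jacobian with respect to the $j$th entry of $w$.

For any series $e_1,\dots,e_T$, extended by zeros, define windows, weights and a criterion by
$$
\mathbf w_t=(e_{t+j})_{j\in\mathbb Z},\qquad \kappa_t=1+\sum_{j\ge0}\frac{\|e_{t-j}\|^2}{(j+1)^2},
$$
$$
Q(g)=\sum_{t=1}^T\big\{\kappa_t\|g(\mathbf w_t)\|^2-2\kappa_t\operatorname{tr}\partial_0g(\mathbf w_t)-4e_t'g(\mathbf w_t)\big\}.
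$$
The fitted score of the series is
$$
\arg\min_{g\in\mathcal H}\ Q(g)+\lambda\|g\|^2\sum_{t=1}^T\kappa_t . \tag{5}
$$
We take a nonrandom $\lambda\to0$ with $T^{1/4}\lambda\to\infty$, for example $\lambda=T^{-1/5}$. Let $\tilde g$ be the fitted score of the residuals $\tilde e_t$, and let $\tilde{\mathbf w}_t$ be their windows.

Criterion (5) is a weighted form of score matching (Cox, 1985; Hyvärinen, 2005), whose kernel version is studied by Sriperumbudur et al. (2017). By the representer theorem, it reduces to a linear system of size $O(T)$. The kernel of $\mathcal H$ is explicit, because the average of the Gaussian kernel over signs factorizes across dates and blocks.

**Step 3: one update.** Put $\tilde v_t(H)=\eta+Zx_t+K(W)\tilde e_t$, and compute
$$
\hat h\in\arg\min_{h\in\mathcal T(\tilde\xi)}\sum_{t=1}^T\{1-\tilde g(\tilde{\mathbf w}_t)'\tilde v_t(h)\}^2 . \tag{6}
$$
This is the outer-product scoring step of Berndt et al. (1974). The estimator $\hat\beta$ is the coefficient matrix of $\tilde\theta_{\hat h}$. The estimated information is
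$$
\hat{\mathcal I}(H,H)=T^{-1}\sum_t\{\tilde g(\tilde{\mathbf w}_t)'\tilde v_t(H)\}^2 .
$$

Rotations within the two blocks preserve the kernel and the weights, and they commute with $\mathcal S$. Hence $\hat\beta$ does not depend on the bases chosen for $\operatorname{span}(\tilde\Phi)$ and its complement.

**Proposition 1.** *Under A1–A5, the bases can be chosen so that, with probability tending to one, $\tilde\theta=\theta_{\tilde h}$ for some $\tilde h\in\mathcal T(\xi)$ with $\tilde h=O_P(T^{-1/2})$.*

The proposition does not require $\hat\Sigma$ to be $\sqrt T$-consistent, which can fail under A2.

## 4 Asymptotic Properties

### 4.1 The Efficiency Bound

Define
$$
\mathcal I_a=\bar E\{(x-\mu)(x-\mu)'\otimes\psi_a\psi_a'\},\qquad
\mathcal I_b=\bar E\{(x-\mu)(x-\mu)'\otimes\psi_b\psi_b'\},
$$
$$
\mathcal J=\bar E\{\operatorname{vec}(\psi_ba'-b\psi_a')\operatorname{vec}(\psi_ba'-b\psi_a')'\}.
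$$
Let $X=\xi'\otimes I_{q-u}$, and let the columns of $R$ be a basis for the admissible vectors $\operatorname{vec}(\zeta)$.

**Proposition 2.** *Under A1–A5, $\mathcal I$ is positive definite on $\mathcal T(\xi)$. If $h=(\eta,Z,W)$ is centered Gaussian on $\mathcal T(\xi)$ with precision $\mathcal I$, then $\operatorname{vec}(UZ)$ has covariance*
$$
V=(I_{qp}\otimes\Phi)V_a(I_{qp}\otimes\Phi)'+(I_{qp}\otimes\Phi_0)V_b(I_{qp}\otimes\Phi_0)', \tag{7}
$$
*where*
$$
V_a=R(R'\mathcal I_aR)^{-1}R',\qquad V_b=X(X'\mathcal I_bX+\mathcal J)^{-1}X'.
$$

For i.i.d. Gaussian errors, $\mathcal J=\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I$, and (7) is the usual reduced-rank envelope covariance.

Let $P_{T,h}$ be the law of the data at $\theta_{h/\sqrt T}$, with $D$ and the law of $z$ held fixed. Put
$$
\psi_t=D(t/T)^{-1}\psi_{t,[1,T]},\qquad S_T(H)=T^{-1/2}\sum_{t=1}^T\psi_t'v_t(H).
$$

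**Theorem 1.** *Assume A1–A5. Under $P_{T,0}$, the linear form $S_T$ converges in law to a centered Gaussian form with covariance $\mathcal I$, and for each $h\in\mathcal T(\xi)$,*
$$
\log\frac{dP_{T,h}}{dP_{T,0}}=S_T(h)-\tfrac12\mathcal I(h,h)+o_P(1). \tag{8}
$$
*Consequently, let $\ell\ge0$ be a loss with closed, convex, symmetric sublevel sets. Every estimator $\check\beta$, including one that uses $D$ and the law of $z$, satisfies*
$$
\sup_{F}\ \liminf_{T\to\infty}\ \max_{h\in F}\ E_{T,h}\,\ell\{\sqrt T\operatorname{vec}(\check\beta-\beta_{h/\sqrt T})\}\ \ge\ E\,\ell\{N(0,V)\}, \tag{9}
$$
*where $F$ ranges over finite subsets of $\mathcal T(\xi)$. The limit law of every regular estimator is the convolution of $N(0,V)$ with another law.*

### 4.2 Attainment When the Error Law Is Unknown

**Theorem 2.** *Assume A1–A5, $\lambda\to0$ and $T^{1/4}\lambda\to\infty$. Then*
$$
\sqrt T\operatorname{vec}(\hat\beta-\beta)\xrightarrow{\mathcal D}N(0,V).
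$$
*For every $h\in\mathcal T(\xi)$, the same limit holds for $\sqrt T\operatorname{vec}(\hat\beta-\beta_{h/\sqrt T})$ under $P_{T,h}$. Thus $\hat\beta$ is regular, and it attains (9) when $\ell$ is bounded and continuous. Moreover, $\hat{\mathcal I}\to\mathcal I$ in probability.*

Replacing $(\mathcal I,\xi,U)$ by $(\hat{\mathcal I},\tilde\xi,\tilde U)$ in the Gaussian description of $V$ therefore gives consistent standard errors.

**Corollary 1.** *Suppose that the data follow the REVAR model and satisfy A1–A5. The asymptotic covariances of the adaptive estimators for the four models satisfy*
$$
V_{\rm VAR}\succeq V_{\rm RRVAR}\succeq V_{\rm REVAR},\qquad V_{\rm VAR}\succeq V_{\rm EVAR}\succeq V_{\rm REVAR}.
$$

The Gaussian ordering of Samadi and Herath (2023) thus holds throughout this class of errors, once each model is estimated efficiently.

## 5 An Example

Let $q=2$, $p=d=u=1$ and $0<|\phi|<1$, and let
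$$
y_{1t}=\phi y_{1,t-1}+a_t,\qquad y_{2t}=b_t .
$$
Take $(a_t)$ and $(b_t)$ to be independent copies of a conditionally Gaussian process. Its variance $\sigma_t^2$ follows a symmetric, irreducible, aperiodic Markov chain on $\{1-\delta,1+\delta\}$, with $0<\delta<1$.

The error covariance is $I_2$, so the constant-variance formula assigns no gain to the envelope. Least squares estimates $\beta_{21}$ with asymptotic variance $1-\phi^2$.

Put $\iota=E\psi_a^2$. It is at least the marginal Fisher information of $a_t$, which exceeds one because $a_t$ is not Gaussian. Independence and $E(\psi_aa)=1$ give $\mathcal J=2(\iota-1)$. By (7), the adaptive estimator of $\beta_{21}$ has asymptotic variance
$$
\left\{\frac{\iota}{1-\phi^2}+\frac{2(\iota-1)}{\phi^2}\right\}^{-1}.
$$
Without the envelope, the second term is absent. The gain from the envelope is therefore unbounded as $\phi\to0$.

As the switching probability tends to zero, $\sigma_0$ can be recovered from a long window, so $\iota\to E\sigma_0^{-2}=(1-\delta^2)^{-1}$. In this limit, with $\delta=0.5$ and $\phi=0.3$, the variances are as follows.

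| Estimator of $\beta_{21}$ | Asymptotic variance |
|---|---|
| Least squares | 0.91 |
| Generalized least squares with the true volatility path | 0.68 |
| Adaptive REVAR | 0.11 |

## 6 Discussion

Under A1–A5, knowing the law of the volatility has no first-order value for estimating the coefficients of any of the four models. Volatility does change what can be learned about the envelope, and $\mathcal J$ measures that information.

The results have several limits. Condition A3 excludes skewness and leverage, and we make no claim about the estimator when it fails. The dimensions are fixed and known. Convergence holds for each error law but is not claimed to be uniform over laws. We have not studied finite-sample performance.

## Supplement: Proofs

### S1. Preliminaries

In S1–S3 the true parameter may be any sequence $\theta_T\to\theta$ in the model. The law of $(e_1,\dots,e_T)$ does not depend on this sequence. Windows and weights are computed from the true errors, and $\hat g$ is the solution of (5) for those errors.

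Put $\kappa_t^*=\sum_{i=1}^T2^{-|i-t|}\kappa_i$. The regressor $x_i$ is an affine function of $e_1,\dots,e_{i-1}$, and stability gives $\|\partial x_i/\partial e_t\|\le C\rho^{i-t}$ for some $\rho<1$. By Cauchy–Schwarz, A2 and A4,
$$
\|v_t(H)\|^2\le C\|H\|^2\kappa_t,\qquad E(\kappa_t^*)^2+E\|\psi_t\|^4\le C. \tag{10}
$$
The vector $\psi_t$ is the score of $(e_1,\dots,e_T)$ in its $t$th argument. A cutoff argument therefore gives
$$
E\operatorname{div}_{e_t}F=E(\psi_t'F) \tag{11}
$$
for every $C^1$ map $F:\mathbb R^{qT}\to\mathbb R^q$ such that $F$, $\operatorname{div}_{e_t}F$ and $\psi_t'F$ are integrable.

Let $Y_t=(\mathbf w_t,x_t,\sqrt{\kappa_t},\psi_t)$. Let $Y_t^r$ be its stationary counterpart, built from the doubly infinite sequence $e^r$. We extend the notation $\bar E$ to functions of $Y_0^r$.

**Lemma S1.** *If $f$ is continuous and $|f(Y)|\le C(1+\|Y\|^4)$, then $T^{-1}\sum_tf(Y_t)\to\bar Ef(Y)$ in $L^1$.*

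*Proof.* Let $r\in(0,1)$ be a continuity point of $D$, and let $t=\lceil rT\rceil+i$ with $i$ fixed. Then $Y_t-Y_t^r\to0$ in $L^4$. For the first three components, this follows from Minkowski's inequality and the summability of the lag weights. For the last, it follows from Section 2.3.

The law of $Y_t^r$ does not depend on $t$, so uniform integrability gives $f(Y_t)-f(Y_t^r)\to0$ in $L^1$.

Fix $n$. Replacing each summand by the average of $n$ consecutive summands changes the overall average by $O(n/T)$ in $L^1$. By dominated convergence in $r$,
$$
\limsup_TE\Big|T^{-1}\sum_tf(Y_t)-\bar Ef(Y)\Big|\le\int_0^1E\Big|n^{-1}\sum_{i=1}^nf(Y_i^r)-Ef(Y_0^r)\Big|\,dr .
$$
The right side tends to zero as $n\to\infty$, by the ergodic theorem and dominated convergence. ∎

**Lemma S2.** *The following hold with respect to a suitable filtration.*

*(a) Let $\gamma_t$ be vector functions of the errors with $\gamma_t(s\cdot e)=s_t\gamma_t(e)$ and $E\kappa_t\|\gamma_t\|^2<\infty$. Then $\gamma_t'v_t(H)$ are martingale differences, and*
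$$
E\Big\{\sum_t\gamma_t'v_t(H)\Big\}^2\le C\|H\|^2\sum_tE\kappa_t\|\gamma_t\|^2 .
$$

*(b) Fix $j\ne0$. Let $B_t$ be bounded matrix functions with $B_t(s\cdot e)=s_tB_t(e)s_{t+j}$. Then $v_t(H_1)'B_tv_{t+j}(H_2)$, indexed by $\max(t,t+j)$, are martingale differences.*

*(c) For every $H\in\mathcal A$, $S_T(H)\xrightarrow{\mathcal D}N\{0,\mathcal I(H,H)\}$.*

*Proof.* By A3 we may represent $e_t=s_t\bar e_t$. Here $\bar e$ is a copy of $e$, and the $s_t$ are i.i.d. uniform on $\mathcal S$ and independent of $\bar e$. Let $\mathcal F_t$ be generated by the whole series $\bar e$ and by $s_1,\dots,s_t$.

The regressor $x_t$ is $\mathcal F_{t-1}$-measurable. We have $Es_t=0$, and $E\{s_tK(W)s_t\}=0$ because $K(W)$ has zero diagonal blocks. Hence
$$
E\{s_tv_t(H)\mid\mathcal F_{t-1}\}=0 .
$$
The terms in (a) equal $\gamma_t(\bar e)'s_tv_t(H)$. Those in (b) equal $\{s_tv_t(H_1)\}'B_t(\bar e)\{s_{t+j}v_{t+j}(H_2)\}$. This proves (a) and (b).

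The density of $e$ is sign invariant, so (a) applies to $\psi_t$. Lemma S1 gives $T^{-1}\sum_t\{\psi_t'v_t(H)\}^2\to\mathcal I(H,H)$. Applied to $[\{\psi'v(H)\}^2-c]_+$ with $c$ large, it also gives $T^{-1}E\max_t\{\psi_t'v_t(H)\}^2\to0$. These two conditions imply the martingale central limit theorem (McLeish, 1974, Theorem 2.3). ∎

### S2. The Fitted Score

Differentiating the reproducing identity for the Gaussian kernel shows that $g$ and its first two derivatives on $\mathbb W$ are bounded by $C\|g\|$. In particular,
$$
\|g(w)\|\le\|g\|,\qquad\|\partial_jg(w)\|\le C2^{-|j|}\|g\|,\qquad\|\partial_i\partial_jg(w)\|\le C2^{-|i|-|j|}\|g\|. \tag{12}
$$

**Lemma S3.** *The fit $\hat g$ is a $C^1$ function of $e$ and is unchanged when $e$ is replaced by $s\cdot e$. For every series $e$,*
$$
\|\hat g\|\le C\lambda^{-1},\qquad \|\nabla_{e_t}\hat g\|\le C\lambda^{-2}\kappa_t^*\Big/\sum_i\kappa_i . \tag{13}
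$$

*Proof.* Condition (4) implies $\partial_jg(s\cdot w)=s_0\,\partial_jg(w)\,s_j$. Hence the criterion is sign invariant.

After division by $\sum_i\kappa_i$, the criterion has the form $\langle g,Ag\rangle-2\langle g,m\rangle+\lambda\|g\|^2$. By (12), $0\preceq A\preceq I$ and $\|m\|\le C$. Thus $\hat g=(A+\lambda)^{-1}m$, which gives the first bound.

We have $\sum_i\|\nabla_{e_t}\kappa_i\|\le C\|e_t\|$, and $e_t$ enters $\mathbf w_i$ with weight $2^{-|i-t|}$. By (12) and the quotient rule, the derivatives of $A$ and $m$ in $e_t$ have operator norms at most $C\kappa_t^*/\sum_i\kappa_i$. Differentiating $(A+\lambda)^{-1}m$ gives the second bound. ∎

**Lemma S4.** $T^{-1}\sum_tE\kappa_t\|\hat g(\mathbf w_t)-\psi_t\|^2\to0$.

*Proof.* We use the unbiased risk argument of Stein (1981). Apply (11) to $\kappa_t\hat g(\mathbf w_t)$, noting that $\nabla_{e_t}\kappa_t=2e_t$. By (10) and (13), the term from differentiating the fit itself is $O(\lambda^{-2}/T)$ in expectation. Therefore
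$$
T^{-1}\sum_tE\kappa_t\big\{\|\hat g(\mathbf w_t)-\psi_t\|^2-\|\psi_t\|^2\big\}=T^{-1}EQ(\hat g)+o(1).
$$
For a fixed $g\in\mathcal H$, the same identity holds exactly. Also, $Q(\hat g)\le Q(g)+\lambda\|g\|^2\sum_t\kappa_t$. By Lemma S1, the upper limit of the expression in the lemma is at most $\bar E\kappa\|g(\mathbf w)-\psi\|^2$. It remains to make this quantity arbitrarily small.

By ergodicity, $D(r)^2=\lim_n n^{-1}\sum_{j=1}^ne_j^re_j^{r\prime}$ almost surely. Thus $D(r)$, then $z$, and then $\psi_0^r$ are recovered from the infinite window by measurable maps that do not depend on $r$. Write $\psi_0^r=\Psi(\mathbf w_0^r)$.

The measure $\nu(B)=\bar E\{\kappa1(\mathbf w\in B)\}$ is finite and sign invariant, and $\Psi\in L^2(\nu)$. For each $s$, the map $\Psi$ satisfies (4) $\nu$-almost everywhere.

The Gaussian reproducing kernel space is dense in $L^2(\nu)$. Indeed, suppose that $f$ is orthogonal to every kernel section. Then the finite signed measure $f(w)e^{-|w|^2/2}\nu(dw)$ has Laplace transform zero on $\mathbb W$. All its finite-dimensional projections vanish, so $f=0$.

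Choose $g$ with coordinates in this space and close to $\Psi$ in $L^2(\nu)$. Average $s_0g(s\cdot w)$ over independent uniform signs. Sign changes are isometries of $\mathbb W$, so the average belongs to $\mathcal H$. By convexity, it is at least as close to $\Psi$ as $g$ is. ∎

### S3. Expansion of the Estimating Function

Lemma S4 gives no control of the derivative of $\hat g$. The next lemma shows that the required average of derivatives converges nevertheless.

**Lemma S5.** *Fix $H_1,H_2\in\mathcal A$, and write $v_{kt}=v_t(H_k)$ and $K_k=K(W_k)$. Then*
$$
N_T:=T^{-1}\sum_t\big\{v_{1t}'\,\partial_0\hat g(\mathbf w_t)\,v_{2t}+\hat g(\mathbf w_t)'K_1v_{2t}\big\}\xrightarrow{P}\mathcal I(H_1,H_2).
$$

*Proof.* Put $c=\mathcal I(H_1,H_2)$ and
$$
M_T=T^{-1}\sum_t\{\hat g(\mathbf w_t)'v_{1t}\}(\psi_t'v_{2t}).
$$
Lemmas S1 and S4, with Cauchy–Schwarz, give $M_T\to c$ in $L^1$.

We first bound $\nabla_{e_t}N_T$. As a linear functional of $\hat g$, $N_T$ has norm at most $CT^{-1}\sum_i\kappa_i$. By (10), (12) and (13), the contributions to the gradient are bounded as follows:

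* through $\hat g$, by $C\lambda^{-2}\kappa_t^*/T$;
* through the windows, by $C\lambda^{-1}\kappa_t^*/T$;
* through $v_{1i}$ and $v_{2i}$, by $C\lambda^{-1}T^{-1}\sum_{i\ge t}\rho^{i-t}\sqrt{\kappa_i}$.

Hence $(E\|\nabla_{e_t}N_T\|^2)^{1/2}\le C\lambda^{-2}/T$.

Now apply (11) to
$$
F_t=\tanh(N_T-c)\,\{\hat g(\mathbf w_t)'v_{1t}\}\,v_{2t},
$$
and average over $t$. Since $x_t$ does not depend on $e_t$, we have $\operatorname{div}_{e_t}v_{2t}=\operatorname{tr}K_2=0$. Differentiating $\mathbf w_t$ and $v_{1t}$ produces $\tanh(N_T-c)N_T$. Differentiating the fit $\hat g$ in the middle factor contributes $O(\lambda^{-2}/T)$ in expectation. Differentiating the first factor contributes $O(\lambda^{-3}/T)$, by the preceding bound and (10).

Subtracting $cE\tanh(N_T-c)$ from both sides gives
$$
E\{(N_T-c)\tanh(N_T-c)\}=E\{(M_T-c)\tanh(N_T-c)\}+o(1)\to0 .
$$
The function $x\tanh x$ is nonnegative and bounded away from zero outside each neighborhood of the origin. Thus $N_T\to c$ in probability. ∎

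**Lemma S6.** *Let $\tilde h\in\mathcal A$ be random and $O_P(T^{-1/2})$. Suppose that, with probability tending to one, a series $\tilde e$ satisfies*
$$
\|\tilde e_t-e_t+v_t(\tilde h)\|\le C\|\tilde h\|^2\sqrt{\kappa_t},\qquad t=1,\dots,T. \tag{14}
$$
*Compute $\tilde g$, $\tilde{\mathbf w}_t$, $\tilde v_t$ and $\hat{\mathcal I}$ from $\tilde e$. Then $\hat{\mathcal I}\xrightarrow{P}\mathcal I$ and, for each $H\in\mathcal A$,*
$$
T^{-1/2}\sum_t\tilde g(\tilde{\mathbf w}_t)'\tilde v_t(H)=S_T(H)-\mathcal I(H,\sqrt T\tilde h)+o_P(1). \tag{15}
$$

*Proof.* Put $\delta_T=\|\tilde h\|$, and work on the event where (14) holds and $\delta_T\le1$. Then
$$
\|\tilde e_t-e_t\|\le C\delta_T\sqrt{\kappa_t},\qquad|\tilde{\mathbf w}_t-\mathbf w_t|\le C\delta_T\sqrt{\kappa_t^*}.
$$

*Replacing the fit.* On the segment from $e$ to $\tilde e$, the $i$th entry has squared norm at most $C\kappa_i$. The corresponding values of $\kappa_t^*$ are therefore dominated by variables with bounded second moments. Integrating (13) along the segment gives
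$$
\|\tilde g-\hat g\|=O_P(\lambda^{-2}T^{-1/2})=o_P(1).
$$

Define $L(g)=T^{-1/2}\sum_tg(\mathbf w_t)'v_t(H)$, and define $\tilde L$ in the same way from $\tilde e$. For an orthonormal basis $(g_k)$ of $\mathcal H$, Lemma S2(a) and (12) give
$$
E\|L\|^2=T^{-1}\sum_tE\sum_k\{g_k(\mathbf w_t)'v_t(H)\}^2\le T^{-1}\sum_tE\|v_t(H)\|^2\le C .
$$
Also, $\|\tilde L-L\|\le C\delta_TT^{-1/2}\sum_t\kappa_t^*=O_P(1)$. Hence $\tilde L(\tilde g)=\tilde L(\hat g)+o_P(1)$.

*Replacing the residuals.* Set $v_i=0$ outside $1,\dots,T$. Taylor's theorem and (14) give
$$
\tilde L(\hat g)-L(\hat g)=-T^{-1/2}\sum_t\Big\{\sum_jv_t(H)'\,\partial_j\hat g(\mathbf w_t)\,v_{t+j}(\tilde h)+\hat g(\mathbf w_t)'K(W)v_t(\tilde h)\Big\}+r_T,
$$
where $W$ is the last component of $H$ and
$$
|r_T|\le C\lambda^{-1}\delta_T^2T^{-1/2}\sum_t(\kappa_t^*)^{3/2}=O_P(\lambda^{-1}T^{-1/2}).
$$

The leading expression is linear in $\sqrt T\tilde h$, which is tight. It therefore suffices to replace $\sqrt T\tilde h$ by a fixed basis element $H_2$ of $\mathcal A$.

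For $j\ne0$, Lemma S3 shows that Lemma S2(b) applies to $B_t=\partial_j\hat g(\mathbf w_t)$. The $j$th term thus has $L^2$ norm at most $C2^{-|j|}\lambda^{-1}T^{-1/2}$, and the sum over $j\neq0$ is negligible. The remaining terms converge to $-\mathcal I(H,H_2)$ by Lemma S5.

*Replacing the score.* Lemmas S2(a), S3 and S4 give $L(\hat g)-S_T(H)\to0$ in $L^2$. This proves (15).

Finally,
$$
T^{-1}\sum_t\{\tilde g(\tilde{\mathbf w}_t)'\tilde v_t(H)-\hat g(\mathbf w_t)'v_t(H)\}^2\le C\big(\|\tilde g-\hat g\|^2+\lambda^{-2}\delta_T^2\big)\,T^{-1}\sum_t(\kappa_t^*)^2=o_P(1).
$$
Lemmas S4 and S1, with polarization, now give $\hat{\mathcal I}\to\mathcal I$ in probability. ∎

### S4. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Lemma S2(a),
$$
T^{-1}\sum_te_t(1,x_t')=O_P(T^{-1/2}),\qquad T^{-1}\sum_tb_ta_t'=O_P(T^{-1/2}).
$$
By Lemma S1, the second moment matrix of $(1,x_t')'$ converges. The limit is positive definite, since each $x^r$ comes from a stable autoregression with uncorrelated errors of nonsingular covariance. Thus least squares is $\sqrt T$-consistent, and
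$$
U'\hat\Sigma U\xrightarrow{P}\operatorname{diag}(\Omega,\Omega_0),\qquad \Phi_0'\hat\Sigma\Phi=O_P(T^{-1/2}).
$$

Induction on $j$ gives $\Phi_0'\hat\Sigma^j\hat\beta_{LS}=O_P(T^{-1/2})$, while $\Phi'\hat\Sigma^j\hat\beta_{LS}\to\Omega^j\xi$ in probability. If $u<q$, A5 now shows that the Krylov matrix is within $O_P(T^{-1/2})$ of a matrix whose range is $\operatorname{span}(\Phi)$ and whose $u$th singular value is bounded away from zero. Hence $\operatorname{span}(\tilde\Phi)$ is within $O_P(T^{-1/2})$ of $\operatorname{span}(\Phi)$. For $u=q$ the two spaces coincide.

Choose the bases so that $\tilde U=U\exp K(\tilde W)$ with $\tilde W=O_P(T^{-1/2})$. Then $\tilde\xi-\xi=O_P(T^{-1/2})$, and the chart (3) gives the result. ∎

*Proof of Proposition 2.* Suppose that $h\in\mathcal T(\xi)$ and $\mathcal I(h,h)=0$. For the polynomials $f_t$ used below, (11) gives
$$
E\{f_t\,\psi_t'v_t(h)\}=E\{(\nabla_{e_t}f_t)'v_t(h)\}.
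$$
These polynomials have bounded second moments. The average over $t$ of the left side therefore tends to zero, by Cauchy–Schwarz and Lemma S1.

Taking $f_t=e_t'(\eta+Zx_t)$ gives $\bar E\|\eta+Zx\|^2=0$. Thus $\eta=0$, $Z=0$ and $W\xi=0$. Taking $f_t=b_t'Ba_t$ for arbitrary $B$ then gives $W\Omega=\Omega_0W$. Hence $W\Omega^j\xi=\Omega_0^jW\xi=0$ for all $j$, and A5 gives $W=0$.

For the formula, write
$$
\psi'v(h)=\psi_a'(\eta_a+\zeta x)+\psi_b'(\eta_b+W\xi x)+\operatorname{tr}\{W'(\psi_ba'-b\psi_a')\}.
$$
Reversing the sign of $a$ or of $b$ at date zero shows that the three terms are orthogonal. Reversing all errors before date zero reverses $x-\mu$ and leaves $\psi$ unchanged. So $\eta+Z\mu$ is orthogonal to $(\zeta,W)$ in the information form. The remaining blocks are $R'\mathcal I_aR$ and $X'\mathcal I_bX+\mathcal J$, and inverting them gives (7). ∎

### S5. Proof of Theorem 1

Convergence of $S_T$ follows from Lemma S2(c) and linearity.

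Fix $h\in\mathcal T(\xi)$ and put $c=\mathcal I(h,h)$. For $\tau\in[0,1]$, let $e(\tau)$ be the residual series at $\theta_{\tau h/\sqrt T}$. The map from the data to $e(\tau)$ is affine and has determinant of modulus one. Hence $P_{T,\tau h}$ has density $f_\tau=p_T\{e(\tau)\}$, where $p_T$ is the density of the errors.

Along this path, the orthogonal matrix is $U\exp\{\tau K(W)/\sqrt T\}$. Differentiation therefore gives
$$
\frac{d}{d\tau}e_t(\tau)=-T^{-1/2}\{\eta_\tau+Z_\tau x_t+K(W)e_t(\tau)\},
$$
where $h_\tau=(\eta_\tau,Z_\tau,W)\in\mathcal A$ is nonrandom and $h_\tau=h+O(T^{-1/2})$ uniformly in $\tau$.

Let $S_T^\tau$ denote $S_T$ computed from $e(\tau)$. Then $\tau\mapsto f_\tau$ is absolutely continuous in $L^1$, with
$$
\frac{d}{d\tau}f_\tau=S_T^\tau(h_\tau)f_\tau .
$$
For smooth, compactly supported $p_T$ this is the chain rule. The general case follows by approximation, because $p_T$ and $(1+\|e\|)\nabla p_T$ are integrable.

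Let $\Delta$ be the left side of (15), with $H=h$ and $\tilde e=e(0)$. It is a function of the data that does not depend on $\tau$. Under $P_{T,\tau h}$ the true errors are $e(\tau)$, and (14) holds with $\tilde h=-\tau h/\sqrt T$. By Lemma S6,
$$
R_\tau:=S_T^\tau(h_\tau)-\Delta+\tau c\to0\qquad\text{in }P_{T,\tau h}\text{-probability}.
$$

Fix $M>0$. By Lemma S2(a), $R_\tau1(|\Delta|\le M)$ has second moment bounded uniformly in $T$ and $\tau$. Its absolute expectation thus tends to zero for each $\tau$, and is uniformly bounded.

The function $f_\tau\exp(-\tau\Delta+\tau^2c/2)\,1(|\Delta|\le M)$ has derivative in $\tau$ equal to $R_\tau$ times itself. Integrating gives
$$
\int_{|\Delta|\le M}\big|f_1\exp(-\Delta+c/2)-f_0\big|\ \le\ \exp(M+c/2)\int_0^1E_{T,\tau h}\big\{|R_\tau|1(|\Delta|\le M)\big\}\,d\tau\ \to\ 0 .
$$
Under $P_{T,0}$, the statistic $\Delta=S_T(h)+o_P(1)$ is tight. Since $M$ is arbitrary, $(f_1/f_0)\exp(-\Delta+c/2)\to1$ in probability. This is (8).

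We also have $\sqrt T(\beta_{h/\sqrt T}-\beta)\to UZ$, which is linear in $h$. For a locally asymptotically normal experiment and a parameter with such a derivative, the Hájek–Le Cam theorems give the minimax and convolution conclusions, with Gaussian covariance equal to the image of the inverse information (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). By Proposition 2, that covariance is $V$. ∎

### S6. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose the bases as in Proposition 1, and put $\tilde\beta=\tilde\Phi\tilde\xi$. Then
$$
\tilde e_t=\exp\{-K(\tilde W)\}\{e_t-\tilde\eta-U'(\tilde\beta-\beta)x_t\},
$$
so (14) holds and Lemma S6 applies. Both sides of (15) are linear in $H$, so (15) is uniform over bounded subsets of $\mathcal A$.

The normal equations of (6) are
$$
\hat{\mathcal I}(H,\sqrt T\hat h)=T^{-1/2}\sum_t\tilde g(\tilde{\mathbf w}_t)'\tilde v_t(H),\qquad H\in\mathcal T(\tilde\xi).
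$$
The projection onto $\mathcal T(\tilde\xi)$ converges in probability to the projection onto $\mathcal T(\xi)$, where $\mathcal I$ is positive definite. It follows that
$$
\sqrt T(\tilde h+\hat h)=h_T^*+o_P(1),
$$
where $h_T^*\in\mathcal T(\xi)$ solves $\mathcal I(H,h_T^*)=S_T(H)$ for all $H\in\mathcal T(\xi)$.

Applying (3) twice gives $\hat\beta-\beta=U(\tilde Z+\hat Z)+O_P(T^{-1})$. Hence
$$
\sqrt T(\hat\beta-\beta)=UZ_T^*+o_P(1).
$$
Lemma S2(c) and Proposition 2 give the limit $N(0,V)$.

By (8) and Le Cam's third lemma, under $P_{T,h}$ the Gaussian limit of $h_T^*$ is shifted by $h$. Centering at $\beta_{h/\sqrt T}$ removes this shift. Consistency of $\hat{\mathcal I}$ is part of Lemma S6. ∎

*Proof of Corollary 1.* The assumptions remain valid when either restriction is dropped, and the same basis $U$ can be used for all four models. The form (2) is then common to them. The models without an envelope omit the rotation term $K(W)e$.

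The tangent space to the rank-$d$ matrices at $U'\beta$ has upper block $\zeta$ and a lower block whose rows lie in the row space of $\xi$. The blocks in (7) are therefore as follows.

| Model | Material block | Immaterial block |
|---|---|---|
| VAR | $\mathcal I_a^{-1}$ | $\mathcal I_b^{-1}$ |
| RRVAR | $V_a$ | $X(X'\mathcal I_bX)^\dagger X'$ |
| EVAR | $\mathcal I_a^{-1}$ | $V_b$ |
| REVAR | $V_a$ | $V_b$ |

Orthogonal projection gives $V_a\preceq\mathcal I_a^{-1}$ and $X(X'\mathcal I_bX)^\dagger X'\preceq\mathcal I_b^{-1}$. For every vector $k$,
$$
k'V_bk=\sup_w\{2k'Xw-w'(X'\mathcal I_bX+\mathcal J)w\}\le k'X(X'\mathcal I_bX)^\dagger X'k,
$$
because $\mathcal J\succeq0$. ∎

## References

Berndt, E. R., Hall, B. H., Hall, R. E. and Hausman, J. A. (1974), "Estimation and inference in nonlinear structural models", *Annals of Economic and Social Measurement*, 3.

Bickel, P. J. (1982), "On adaptive estimation", *The Annals of Statistics*, 10.

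Bickel, P. J. and Ritov, Y. (1996), "Inference in hidden Markov models I: Local asymptotic normality in the stationary case", *Bernoulli*, 2.

Chan, J. C. C. (2023), "Comparing stochastic volatility specifications for large Bayesian VARs", *Journal of Econometrics*, 235. arXiv:2208.13255.

Cook, R. D., Forzani, L. and Zhang, X. (2015), "Envelopes and reduced-rank regression", *Biometrika*, 102.

Cook, R. D., Helland, I. S. and Su, Z. (2013), "Envelopes and partial least squares regression", *Journal of the Royal Statistical Society, Series B*, 75.

Cook, R. D., Li, B. and Chiaromonte, F. (2010), "Envelope models for parsimonious and efficient multivariate linear regression", *Statistica Sinica*, 20.

Cox, D. D. (1985), "A penalty method for nonparametric estimation of the logarithmic derivative of a density function", *Annals of the Institute of Statistical Mathematics*, 37.

Douc, R., Moulines, É. and Rydén, T. (2004), "Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime", *The Annals of Statistics*, 32.

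Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997), "Adaptive estimation in time-series models", *The Annals of Statistics*, 25.

Hansen, B. E. (1995), "Regression with nonstationary volatility", *Econometrica*, 63.

Hodgson, D. J. (2000), "Unconditional pseudo-maximum likelihood and adaptive estimation in the presence of conditional heterogeneity of unknown form", *Econometric Reviews*, 19.

Hodgson, D. J. (2004), "Semiparametric efficient estimation of the mean of a time series in the presence of conditional heterogeneity of unknown form", *Econometric Reviews*, 23.

Hyvärinen, A. (2005), "Estimation of non-normalized statistical models by score matching", *Journal of Machine Learning Research*, 6.

Kreiss, J.-P. (1987), "On adaptive estimation in stationary ARMA processes", *The Annals of Statistics*, 15.

Kuersteiner, G. M. (2002), "Efficient IV estimation for autoregressive models with conditional heteroskedasticity", *Econometric Theory*, 18.

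McLeish, D. L. (1974), "Dependent central limit theorems and invariance principles", *The Annals of Probability*, 2.

Patilea, V. and Raïssi, H. (2012), "Adaptive estimation of vector autoregressive models with time-varying variance: Application to testing linear causality in mean", *Journal of Statistical Planning and Inference*, 142.

Primiceri, G. E. (2005), "Time varying structural vector autoregressions and monetary policy", *Review of Economic Studies*, 72.

Samadi, S. Y. and Herath, H. M. W. B. (2023), "Reduced-rank envelope vector autoregressive models", *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2023.2260862. arXiv:2309.12902.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A. and Kumar, R. (2017), "Density estimation in infinite dimensional exponential families", *Journal of Machine Learning Research*, 18.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution", *The Annals of Statistics*, 9.

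Stone, C. J. (1975), "Adaptive maximum likelihood estimators of a location parameter", *The Annals of Statistics*, 3.

Su, Z. and Cook, R. D. (2013), "Estimation of multivariate means with heteroscedastic errors using envelope models", *Statistica Sinica*, 23.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Velu, R. P., Reinsel, G. C. and Wichern, D. W. (1986), "Reduced rank models for multiple time series", *Biometrika*, 73.

Wang, L. and Ding, S. (2018), "Vector autoregression and envelope model", *Stat*, 7, e203.

Xu, K.-L. and Phillips, P. C. B. (2008), "Adaptive estimation of autoregressive models with time-varying variances", *Journal of Econometrics*, 142.
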